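# A Short Correctness Proof for Compositional Learning of Interleaving Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm CL\* of Labbaf, Groote, Hojjat and Mousavi learns a finite state machine together with its decomposition into interleaving components. We give a simpler proof that it terminates, is sound, and finds the finest such decomposition. The proof follows only the last output of a run, which reduces the central step to the fact that two projections of a word commute. The same step justifies the procedure for non-minimal counter-examples, whose correctness was originally stated without proof.

## 1 Introduction

Active automata learning builds a model of a black-box system from queries [1,13]. Its cost grows with the number of states, which can be exponential in the number of parallel components. Labbaf, Groote, Hojjat and Mousavi [7] addressed this problem with the algorithm CL\*. It starts from the guess that every input is a component of its own, and learns the guessed components separately. Whenever the teacher refutes their composition, it merges the components that occur in the counter-example.

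The main result of [7] is that, given minimal counter-examples, CL\* terminates with a correct model and merges only inputs that no decomposition can separate. It therefore finds as many components as possible. The substantial part is their Theorem 2, which says that the actions of a minimal counter-example are all dependent.

In this paper, we prove this result from the definitions. The idea is that the last output of an interleaving composition is computed by erasing the letters outside the component of the last input. The guessed decomposition gives one erasing map, and a correct decomposition gives another. These maps commute, so an error in the guess survives the erasure prescribed by the correct decomposition. In a minimal counter-example, there can thus be nothing to erase.

**Example.** A machine stores two bits $x$ and $y$, both initially $0$. Input $a$ flips $x$ and outputs $0$, input $b$ outputs $x$, and input $c$ outputs $y$ and then flips it. When $b$ is learned in isolation, it always outputs $0$. Hence $acb$, on which the machine's last output is $1$, refutes the first hypothesis. Erasing $c$ changes the last output of neither the machine nor the hypothesis, so $ab$ is a counter-example too. It leads to the finest decomposition $\{\{a,b\},\{c\}\}$.

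Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 contains the algorithm and its correctness proof. Section 5 compares this proof with the original one, and Section 6 concludes.

## 2 Related Work

The algorithm, the notion of independence and the correctness claims are due to Labbaf et al. [7]. We keep two ideas from their proofs: counting blocks to obtain termination, and projecting a counter-example on the component of its last letter. Our contribution is the argument that this projection preserves the error. We know of no proof of their result other than their own.

Several other forms of composition have been studied. Moerman [8] and Koenders and Moerman [6] decompose outputs rather than inputs. Al Duhaiby and Groote [3] and Neele and Sammartino [10] learn synchronising components using prior information about the system. Henry et al. [5] discover overlapping component alphabets of labelled transition systems, and prove termination and language equivalence through a more extensive theory of alphabet distributions. They also discuss a proposal by Samadi et al. [11] for adding restricted synchronisation to interleaving automata. Our subject is the original setting of [7], including the optimality of the decomposition.

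Our ingredients are standard. Describing a Mealy machine by its last outputs is the usual route to its Myhill–Nerode theorem; see, e.g., [4, Section 3.3]. Equation (2) below is a Mealy-machine counterpart of the fact that a product language is the product of its projections [9, Lemma 5.2], on which [5] also builds. The only external result we use is the correctness of L\*, which CL\* calls as a subroutine.

## 3 Preliminaries

In this section, we recall the setting of [7] and express it in terms of last outputs.

### 3.1 Finite State Machines

**Definition 1.** *(Finite State Machine)* An FSM is a tuple $M=(S,s_0,I,O,\delta,\lambda)$. It has a finite state set $S$, an initial state $s_0$, a finite non-empty set $I$ of inputs (also called actions or letters), an output set $O$, and total functions $\delta:S\times I\to S$ and $\lambda:S\times I\to O$.

We extend $\delta$ to words as usual. For $u\in I^*$ and $a\in I$, the *last output* of $M$ on $ua$ is
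$$M[ua]=\lambda(\delta(s_0,u),a).$$

A word $w$ is a *counter-example* to an FSM $H$ over $I$ if $H$ and $M$ produce different output sequences on it. Equivalently, $H[v]\neq M[v]$ for some non-empty prefix $v$ of $w$. The two machines are *equivalent* if there is no counter-example.

A counter-example is *minimal* if none of its proper subsequences is a counter-example. In particular, every shortest counter-example is minimal.

### 3.2 Composing and Projecting FSMs

Partitions of $I$ are denoted by $\pi$ and $\sigma$, and their members are called *blocks*. We say that $\pi$ *refines* $\sigma$ if each block of $\pi$ is contained in a block of $\sigma$. A word *meets* a block if it contains a letter of that block.

**Definition 2.** *(Interleaving Composition)* For each block $A\in\pi$, let $N_A$ be an FSM with input set $A$. The states of $\parallel_{A\in\pi}N_A$ are the tuples of component states, and it starts in the tuple of initial states. On input $a\in A$, the component $N_A$ takes its $a$-transition and supplies the output. The other components keep their states.

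**Definition 3.** *(Projections)* For non-empty $A\subseteq I$, the FSM $P(M,A)$ is $M$ with its inputs restricted to $A$. For any $A\subseteq I$, the word $P_Aw$ is obtained from $w$ by erasing all letters outside $A$.

Projection of words preserves the prefix relation, and $P_AP_Bw=P_{A\cap B}w=P_BP_Aw$.

**Definition 4.** *(Independence)* A partition $\sigma$ is *independent* if $\parallel_{B\in\sigma}P(M,B)$ is equivalent to $M$. Two actions are *dependent* if they share a block in every independent partition.

The last output of a composition can be read off Definition 2.

**Lemma 1.** *Let $H_\pi={\parallel_{A\in\pi}}N_A$, where each $N_A$ is equivalent to $P(M,A)$. Then*
$$H_\pi[v]=M[P_Av]\qquad\text{whenever } v \text{ ends in a letter of } A\in\pi. \tag{1}$$

*Proof.* Write $v=ua$. While the composition reads $u$, the component $N_A$ reads exactly $P_Au$, and it then supplies the output for $a$. So $H_\pi[v]=N_A[(P_Au)a]=M[P_Av]$. ∎

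By (1), the behaviour of $H_\pi$ does not depend on the choice of the $N_A$. Thus $\pi$ is independent exactly when $H_\pi$ is equivalent to $M$. For an independent partition $\sigma$, equation (1) therefore becomes
$$M[v]=M[P_Bv]\qquad\text{whenever } v \text{ ends in a letter of } B\in\sigma. \tag{2}$$

### 3.3 Model Learning

A teacher for an FSM answers two kinds of query. A *membership query* returns the output sequence on a given word. An *equivalence query* either confirms that a hypothesis is equivalent to the FSM or returns a counter-example.

Given such a teacher, Angluin's algorithm L\* [1], in its version for Mealy machines [12], terminates and returns an equivalent FSM. As in [7], we assume a teacher for $M$ and for its projections. We write $L^*(M,A)$ for the result of learning $P(M,A)$.

## 4 Compositional Active Learning

Algorithm 1 restates CL\* [7] in our notation. A *round* is one iteration of its loop. The hypothesis of each round satisfies the assumption of Lemma 1.

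> **Algorithm 1:** CL\*
>
> 1. Set $\pi\leftarrow\{\{a\}\mid a\in I\}$.
> 2. Learn $H_\pi={\parallel_{A\in\pi}}L^*(M,A)$ and submit it in an equivalence query for $M$.
> 3. If the teacher confirms it, return $H_\pi$ and $\pi$.
> 4. Otherwise, replace the blocks of $\pi$ met by the counter-example with their union, and go to step 2.

### 4.1 Termination and Correctness Analysis

We begin with termination, which needs no assumption on the counter-examples.

**Theorem 1.** *CL\* stops after at most $|I|$ rounds and returns an FSM equivalent to $M$. A round is the last one if and only if its partition is independent.*

*Proof.* If $w\in A^*$ for some $A\in\pi$, then $P_A$ fixes every prefix of $w$, so by (1) the word $w$ is not a counter-example. Every counter-example thus meets at least two blocks, and step 4 decreases $|\pi|$, which is initially $|I|$. Each round is finite because L\* terminates. The algorithm stops exactly when $H_\pi$ is equivalent to $M$, that is, when $\pi$ is independent. ∎

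The next lemma is the central step. It assumes no relation between its two partitions.

**Lemma 2.** *Let $\pi$ be any partition, $\sigma$ an independent partition, and $w$ a counter-example to $H_\pi$. Then $P_Bw$ is a counter-example to $H_\pi$ for some $B\in\sigma$.*

*Proof.* Let $v$ be a non-empty word, and let $A\in\pi$ and $B\in\sigma$ be the blocks containing its last letter. Both $P_Av$ and $P_Bv$ end in that letter, so
$$H_\pi[P_Bv]\overset{(1)}{=}M[P_AP_Bv]=M[P_BP_Av]\overset{(2)}{=}M[P_Av]\overset{(1)}{=}H_\pi[v]. \tag{3}$$
Now take for $v$ a prefix of $w$ with $H_\pi[v]\ne M[v]$. By (2) and (3), $H_\pi[P_Bv]\neq M[P_Bv]$, and $P_Bv$ is a prefix of $P_Bw$. ∎

The soundness of merging follows at once.

**Theorem 2.** *For every partition $\pi$, the actions in a minimal counter-example $w$ to $H_\pi$ are pairwise dependent.*

*Proof.* Let $\sigma$ be any independent partition. By Lemma 2, the subsequence $P_Bw$ is a counter-example for some $B\in\sigma$. Minimality gives $P_Bw=w$, so all actions of $w$ lie in $B$. ∎

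It remains to see that sound merges lead to the best possible partition.

**Theorem 3.** *Suppose that each counter-example used before a given round consists of pairwise dependent actions. Then the partition of that round refines every independent partition. In particular, with minimal counter-examples, CL\* returns the finest independent partition.*

*Proof.* Fix an independent partition $\sigma$. The initial partition refines it. If $\pi$ refines $\sigma$ and the letters of the counter-example lie in $B\in\sigma$, then all blocks merged in step 4 are contained in $B$. So the next partition also refines $\sigma$, and the first claim follows by induction.

For minimal counter-examples, the assumption holds by Theorem 2. The returned partition is itself independent by Theorem 1. ∎

The existence of a finest independent partition was not assumed, and is a by-product of the proof. By Definition 4, its blocks are exactly the classes of mutually dependent actions.

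The number of components is also maximal among all interleaving decompositions. Indeed, suppose that $M$ is equivalent to some composition $\parallel_{B\in\sigma}N_B$. Running it on words over $B$ shows that $N_B$ is equivalent to $P(M,B)$. Hence $\sigma$ is independent by Lemma 1, and the returned partition refines it.

### 4.2 Processing Counter-examples

For a teacher whose counter-examples need not be minimal, Labbaf et al. insert a *distillation* procedure before step 4 [7, Algorithm 2].

> **Algorithm 2:** Distillation
>
> 1. Let $z$ be the shortest prefix of the teacher's word that is a counter-example to $H_\pi$.
> 2. For $k=2,3,\dots$, try every union $C$ of $k$ blocks of $\pi$ met by $z$.
> 3. Return the first word $P_Cz$ that is a counter-example to $H_\pi$.

Every counter-example meets at least two blocks. So the search succeeds, at the latest with $z$ itself, and nothing is lost by starting at $k=2$. Consequently, no union of a proper subset of the blocks in the selected $C$ yields a counter-example.

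**Theorem 4.** *In every run of CL\* with distillation, each distilled counter-example consists of pairwise dependent actions, and the finest independent partition is returned.*

*Proof.* We use induction on the rounds. Let $P_Cz$ be the word distilled in the current round, and let $\sigma$ be any independent partition. By the induction hypothesis and Theorem 3, the current partition $\pi$ refines $\sigma$.

By Lemma 2, $P_BP_Cz=P_{B\cap C}z$ is a counter-example for some $B\in\sigma$. Since $\pi$ refines $\sigma$, the set $B\cap C$ is a union of some of the blocks in $C$. The choice of $C$ forces $B\cap C=C$, so all actions of $P_Cz$ lie in $B$. This completes the induction, and the second claim follows from Theorems 1 and 3. ∎

**Remark.** Algorithm 2 searches through exponentially many unions. Equations (2) and (3) show that a single pass of deletions can replace it. Such passes are familiar from the search for relevant variables [2] and from test-case reduction [14].

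Take a prefix $v$ of the counter-example with $H_\pi[v]\ne M[v]$, and let $a$ be its last letter. For each $b\neq a$ in turn, delete all occurrences of $b$ from the current $v$, provided that the last outputs still differ afterwards. This pass uses at most $|I|-1$ membership queries.

Suppose that a block $B$ of an independent partition contains $a$ but not $b$. Deleting $b$ preserves $P_Bv$, and hence both last outputs, so $b$ is deleted. The surviving actions are therefore pairwise dependent, and Theorem 3 applies.

## 5 Comparison with the Original Proof

Our Theorem 1 contains Theorems 1 and 3 of [7], and our Theorems 2 and 4 contain the theorems with the same numbers there. Our Theorem 3 makes explicit the maximality claim in their abstract. The termination count is essentially theirs. The simplification lies in Theorem 2, whose original proof has three ingredients that are no longer needed.

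1. **Projection of output sequences.** The original proof introduces a further projection operator, acting on an output sequence relative to an input sequence. Its key property is proved by a strengthened induction over pairs of state vectors, with two cases [7, Definition 5 and Lemma 2]. Following one output requires only Lemma 1, which unfolds the definition of composition.

2. **An invariant of the run.** The original proof uses that a block of an independent partition is a union of current blocks. This rests on the soundness of all earlier merges, so it calls for an induction over rounds, which is left implicit. Equation (3) holds for arbitrary partitions. Our Theorem 2 is therefore more general, and the invariant is derived from it afterwards.

3. **A case distinction.** The original proof considers the projections on a block and on its complement separately. Here the position of a wrong output identifies the block directly.

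In addition, the stopping criterion no longer depends on Theorem 2, and the correctness of distillation, whose proof is omitted in [7], follows from the same Lemma 2.

## 6 Conclusions

We have derived the correctness of CL\*, including the maximality of its decomposition, from a formula for the last output of a composition and the identity $P_AP_B=P_BP_A$. The argument uses that each output comes from a single component. A natural next question is whether a similar calculation can shorten the analysis of synchronising systems [5], in which an action may belong to several components.
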